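\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Asym}{\operatorname{Asym}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{At Most One Bump:\\
The Global Dynamics of Continuous Attractor Neural Networks in Euclidean Space
with Bell-Shaped Excitation and Global Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of continuous attractor neural networks (CANNs) usually starts from the assumption that the network state is close to a single bump. We prove that, for a broad class of networks, the dynamics itself produces such a state. The networks live on $\R^d$. They have a smooth, positive, strictly decreasing radial kernel, a stable rest state, a firing rate that is locally Lipschitz and nondecreasing above rest, and a global inhibition that keeps the total firing bounded. The inhibition is otherwise arbitrary. Without a stimulus, the activity from every bounded initial state either dies out or becomes one radially symmetric bump whose centre converges. A bell-shaped stimulus of any positive strength that moves slowly enough in a bounded region captures the activity from every such state, with a lag at most proportional to its speed. For a Gaussian kernel and a power-law firing rate, we show that the lowering operator of the harmonic oscillator passes through the nonlinear interaction, and that this forces the bump to be Gaussian. In particular, every bounded square-integrable initial state of the unstimulated model of Fung, Wong and Wu converges to rest or to one Gaussian stationary state, in every dimension.
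\end{abstract}

\section{Introduction}

What a recurrent network can remember is decided by where its trajectories end. A continuous attractor neural network (CANN) is designed so that they end in a bump of activity, whose position stores a continuous variable such as an orientation or a location \citep{Amari77,BenYishai95,Zhang96}. Translational invariance guarantees that one bump comes with a whole family of bumps. It does not guarantee that this family attracts the rest of the state space.

\citet{Fung10} analyzed a CANN with Gaussian interactions and divisive normalization \citep{Deneve99,Wu02}, which has become a standard model \citep[see][]{Li24,He26}. They expanded the distortions of its Gaussian bump in the wave functions of the harmonic oscillator, found the spectrum of the linearized dynamics, and built a perturbation theory of tracking. They pictured the state space as a landscape with a canyon of bumps. They also argued that their conclusions should depend neither on the mechanism of inhibition nor on the shape of a unimodal stimulus.

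This analysis begins near a bump. So do later theories of stimulus locking, diffusion and response \citep{Folias05,Ermentrout10,Kilpatrick13,Fung15}. Lyapunov methods for symmetric competitive networks are global, but they do not identify the final state \citep{Cohen83}. To our knowledge, three questions have stayed open, even for the Gaussian model:
1) whether some initial states lead to several coexisting bumps, or to activity that keeps drifting;
2) whether a stimulus captures the activity wherever it starts; and
3) whether there are stationary states besides the known ones.

We answer these questions for networks on $\R^d$. Our contributions are the following.
\begin{enumerate}
\item[1)] For a bell-shaped kernel, a monotone Lipschitz firing rate with a stable rest state, and any global inhibition that bounds the total firing, activity that survives becomes a single radial bump with a fixed centre (Theorem~\ref{th:one}).
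\item[2)] In the same networks, a persistent bell-shaped stimulus that moves slowly in a bounded region is captured and tracked from every bounded initial state (Theorem~\ref{th:track}).
\item[3)] For a Gaussian kernel and a firing rate proportional to $u^p$, $p>1$, the bump is Gaussian (Theorem~\ref{th:gauss}). For the model of Fung et al., with no stimulus or with their Gaussian stimulus held fixed, every bounded square-integrable state converges to a Gaussian stationary state or to rest (Theorem~\ref{th:fww}).
\end{enumerate}

The proofs of the first two results belong to the method of moving planes \citep{Gidas79}, which was applied to evolution equations by \citet{Jones83} and to integral equations by \citet{Chen06}. The closest theorems concern parabolic equations. \citet{Busca02} and \citet{Polacik05} proved asymptotic radial symmetry of positive solutions, the latter for nonautonomous equations. Both assume spatial decay that is uniform in time, which excludes splitting and escape to infinity from the outset. \citet{Restrepo26} recently treated general initial data for a class of autonomous semilinear equations, using the energy and the unique ground state. A network with general inhibition offers neither of these, and we have to prove the uniform decay. We do so with a reflection plane that recedes at a speed proportional to the error in the reflection inequality. The idea of paying for an error with a small shift goes back to the work of \citet{Fife77} on fronts. The third result rests on an identity suggested by the oscillator basis of Fung et al.

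The paper is organized as follows. Section~2 defines the networks and describes their dynamics without a stimulus. Section~3 treats tracking. Section~4 is devoted to the Gaussian network and its landscape. Section~5 discusses the scope of the results. The proofs are given in the appendices.

\section{Intrinsic Dynamics of a General CANN}

Let $u(x,t)$ be the synaptic input of the neurons with preferred stimulus $x\in\R^d$, $d\ge1$, and let $r(x,t)$ be their firing rate. In units of the synaptic time constant,
\begin{equation}\label{eq:model}
\partial_t u=-u+J*r+\alpha(t)\,I(x-\zeta(t)),\qquad r(x,t)=f(t,u(x,t)).
\end{equation}
The stimulus has profile $I$, strength $\alpha$ and position $\zeta$. The initial state $u_0\in L^\infty(\R^d)$ may change sign. Global inhibition changes the response function of all neurons in the same way. Along any given solution it therefore appears only as the time dependence of $f$, and we need not specify the feedback that produces it.

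We call a function $J$ \emph{bell-shaped} if $J(x)=g_J(|x|^2)$ with $g_J\in C^1([0,\infty))$, $g_J>0$ and $g_J'<0$, if $J$ has bounded continuous derivatives up to order three, and if $(1+|x|)(J+|\nabla J|)$ is integrable. We assume the following.
\begin{itemize}
\item[(H1)] $J$ and $I$ are bell-shaped, and $\int J=1$. The path $\zeta$ is $C^1$, and $\alpha$ is continuous with $0\le\alpha\le\alpha_1$.
\item[(H2)] $f\ge0$ is continuous and $f(t,0)=0$. The function $f(t,\cdot)$ is nondecreasing on $[0,\infty)$ and Lipschitz on bounded intervals, uniformly in $t$. For some $\delta>0$ and $\ell\in[0,1)$, its Lipschitz constant on $[0,\delta]$ is at most $\ell$ for all $t$.
\item[(H3)] The total firing is bounded: $\int r(x,t)\,dx\le Q$ for all $t\ge0$.
\end{itemize}
The last part of (H2) says that the rest state is stable.

\subsection*{Two Mechanisms of Inhibition}

Let $u_0\in L^1\cap L^\infty$ and $k>0$. In \emph{divisive normalization},
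\[
r=\frac{\Gamma(u)}{1+k\int\Gamma(u)\,dx}.
\]
If the gain function $\Gamma$ satisfies (H2), then so does $f$, and (H3) holds with $Q=1/k$.

In \emph{subtractive inhibition} by a pool with its own time constant $\tau_I>0$,
\[
r=\Gamma(u-\theta),\qquad \tau_I\theta'=-\theta+\theta_0+k\int r\,dx,\qquad \theta(0)\ge\theta_0>0 .
\]
Let $\Gamma$ be bounded, Lipschitz, nondecreasing and zero on $(-\infty,0]$. Since $\theta\ge\theta_0$, (H2) holds with $\delta=\theta_0$ and $\ell=0$. The input $u$ is bounded because $\Gamma$ is. Firing stops when $\theta$ exceeds this bound, so $\theta$ is bounded too. The quantity $X=\int u-\tau_I\theta/k$ then satisfies $X'=-X+O(1)$. As $u\ge e^{-t}u_0$, this bounds $\int|u|$, and (H3) follows.

\subsection*{The Final State}

We separate the passive trace of the initial state by writing $u=e^{-t}u_0+y$, where
\begin{equation}\label{eq:y}
y(t)=\int_0^t e^{t'-t}\big[J*r(t')+\alpha(t')I(\cdot-\zeta(t'))\big]\,dt'.
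\end{equation}
The function $y(t)$ is nonnegative. It belongs to $C_0^2$, the Banach space of $C^2$ functions that vanish at infinity with their first two derivatives. A \emph{limit state} is a limit in $C_0^2$ of $y(t_n)$ with $t_n\to\infty$. It is then also the uniform limit of $u(t_n)$.

\begin{theorem}\label{th:one}
Assume (H1)--(H3) and $\alpha\equiv0$. Then $\{y(t):t\ge0\}$ is relatively compact in $C_0^2$, and one of the following holds.
\begin{itemize}
\item[(a)] $u(t)\to0$ uniformly.
\item[(b)] There is a point $z\in\R^d$ such that every limit state is a positive, strictly decreasing function of $|x-z|$ with a nondegenerate maximum. For large $t$, the function $y(t)$ has a unique maximum point, and this point converges to $z$.
\end{itemize}
\end{theorem}

The height and width of the bump need not converge, because the inhibition may vary forever. However, no such variation can keep two bumps apart or keep one bump travelling.

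The proof compares the state with its mirror image in a plane. Excitation that decreases with distance preserves the property that one side of the plane is less active than the other. A general initial state has this property only approximately, and only for distant planes. Appendix~B shows that a violation of size $\eps$ disappears if the plane is allowed to recede by $O(\eps)$. This confines the activity. Appendix~C then advances each plane until it becomes a plane of symmetry.

\section{Tracking Dynamics from an Arbitrary Initial State}

We measure how far a profile $\varphi$ is from being a bump centred at $z$ by
\[
\Asym(\varphi,z)=\sup\left\{\frac{\varphi(x)-\varphi(x')}{|x-x'|}:\ x\ne x',\ |x-z|\ge|x'-z|\right\}.
\]
This number is nonnegative. It vanishes exactly when $\varphi$ is a nonincreasing function of $|x-z|$.

\begin{theorem}\label{th:track}
Assume (H1)--(H3) and $\alpha(t)\ge\alpha_0>0$, and let $D\ge1$. There is a constant $C$, depending only on $D,J,I,Q,\alpha_0,\alpha_1$ and the constants in (H2), with the following property. Suppose that $|\zeta'(t)|\le v\le1/C$ for all $t$, and that either $|\zeta(t)|\le D$ for all $t$ or $u_0=0$. Then there is a time $t_0$ such that
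\begin{equation}\label{eq:track}
\Asym(y(t),\zeta(t))\le C\big(v+e^{-(t-t_0)/C}\big)\qquad(t\ge t_0).
\end{equation}
Moreover, if $z(t)$ is any maximum point of $y(t)$, then
\begin{equation}\label{eq:lag}
\limsup_{t\to\infty}|z(t)-\zeta(t)|\le Cv .
\end{equation}
\end{theorem}

The proof is in Appendix~D. The case $v=0$ covers an abrupt change of the stimulus, since the state at the moment of the jump can be taken as $u_0$. The network thus catches up with a jump of any size, however weak the stimulus is. The case $u_0=0$ shows that a network started from rest follows a slow stimulus along any path, bounded or not. For divisive normalization $Q=1/k$, so the initial state affects only the waiting time $t_0$.

\section{Dynamics of the Gaussian CANN}

We now take $J=G$, where $G(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$. For $p>1$ let $p'=p/(p-1)$ and
\[
\Phi(x)=p^{\,d/(2p-2)}\exp\left[-\frac{|x|^2}{2p'}\right],\qquad\text{so that}\qquad G*\Phi^p=\Phi .
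\]

\subsection{The Shape of the Bump}

The function $\Phi$ is the ground state of a harmonic oscillator with lowering operators $A_j=x_j+p'\partial_j$. Since $x_jG=-\partial_jG$, we have $A_j(G*\varphi)=G*(x_j\varphi+(p'-1)\partial_j\varphi)$. Taking $\varphi=y^p$ and using $(p'-1)p=p'$, we obtain
\begin{equation}\label{eq:ladder}
A_j(G*y^p)=G*\big(y^{p-1}A_jy\big)
\end{equation}
for every nonnegative $y\in C^2_0$. The deviation $A_jy$ from a Gaussian is therefore propagated by the operator $G*(y^{p-1}\,\cdot\,)$. This is the same positive operator that propagates $y$ itself, so the two can be compared at any distance from equilibrium. The comparison gives the following result (see Appendix~E).

\begin{theorem}\label{th:gauss}
Assume (H1)--(H3) with $J=G$ and $f(t,u)=b(t)u^p$ for $u\ge0$. Suppose that either $\alpha\equiv0$, or $\alpha\ge\alpha_0>0$, $I=\Phi$ and $\zeta$ is constant. Then there are a point $z$ and a function $h(t)\ge0$ such that
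\[
\|u(t)-h(t)\Phi(\cdot-z)\|_\infty\to0 .
\]
In the second case $z=\zeta$.
\end{theorem}

\begin{corollary}\label{cor}
Let $p>1$. Every nonzero solution $u\in L^p(\R^d)$ of $u=G*|u|^p$ is a translate of $\Phi$.
\end{corollary}

\begin{proof}
Such a function is bounded. It is a stationary solution of (\ref{eq:model}) with $f=|u|^p$ and $\alpha=0$, and (H3) holds. Hence $u=h\Phi(\cdot-z)$, and the equation gives $h=h^p$.
\end{proof}

This equation is the Euler--Lagrange equation for the norm of a Gaussian convolution operator, whose maximizers are Gaussian \citep{Lieb90}. It also describes the lumps of the $p$-adic string \citep{Brekke88}. The corollary needs no extremal property.

\subsection{The Height and the Rate of Convergence}

The model of \citet{Fung10} has $p=2$, so that $\Phi=2^{d/2}e^{-|x|^2/4}$. With a static stimulus it reads
\begin{equation}\label{eq:fww}
\partial_tu=-u+b\,G*u^2+\alpha\Phi(x-\zeta),\qquad b=\frac1{1+k\|u\|_2^2}.
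\end{equation}
In their notation, lengths are measured in units of $a$, our $u$ is $\rho AU$, and our $k$ is $ka^d/(\rho A^2)$. Put
\[
k_c=\frac1{4\|\Phi\|_2^2}=\frac1{2^{d+2}(2\pi)^{d/2}},\qquad
h_\pm=\frac{1\pm\sqrt{1-k/k_c}}{2k\|\Phi\|_2^2}\quad(k\le k_c).
\]
The bumps studied by Fung et al.\ are the translates of $h_+\Phi$.

\begin{theorem}\label{th:fww}
Let $k>0$, $\alpha\ge0$ and $u_0\in L^2\cap L^\infty$. The solution of (\ref{eq:fww}) converges in $L^2\cap L^\infty$ to a stationary state $h\Phi(\cdot-z)$, where $h\ge0$ solves
\begin{equation}\label{eq:height}
h=\alpha+\frac{h^2}{1+k\|\Phi\|_2^2h^2}.
\end{equation}
Let $\Delta(t)=\min_{c\in\R}\|u(t)-c\,\Phi(\cdot-z)\|_2$.
\begin{itemize}
\item[(i)] If $\alpha>0$, then $z=\zeta$, and $\Delta(t)=O(e^{-\mu t})$ for every $\mu<\alpha/h$.
\item[(ii)] If $\alpha=0$, then $h=0$ for $k>k_c$, and $h\in\{0,h_-,h_+\}$ for $k\le k_c$. If $h>0$, then $\Delta(t)=O(e^{-\mu t})$ for every $\mu<1/2$.
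\item[(iii)] Let $\alpha=0$, and consider the initial states $cu_0$ with $c>0$. The point $z$ is the same for all $c$ and $k$ for which $h>0$. For fixed $k<k_c$, the height $h$ is nondecreasing in $c$ and equals $h_-$ for at most one $c$.
\end{itemize}
\end{theorem}

The proof is in Appendix~F. The exponent $1/2$ is the decay rate that Fung et al.\ found for the width mode. Part (iii) says that the strength of the inhibition and the amplitude of the initial state decide whether a memory is formed, but have no influence on the position that is stored.

\subsection*{The Landscape of the State Space}

Fung et al.\ worked with a local energy, since their interaction matrix is not symmetric. For nonnegative states there is nevertheless a global Lyapunov function for the shape. Let $\alpha=0$ and $0\le u_0\ne0$, and put
\[
N=\int u^3,\qquad E=\int u^2\,(G*u^2),\qquad V=\tfrac13\log N-\tfrac14\log E .
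\]
Then $N'=3(bE-N)$ and $E'=4\big(b\int u(G*u^2)^2-E\big)$, so that
\[
\frac{dV}{dt}=-\frac bE\int u\Big(G*u^2-\frac EN\,u\Big)^2dx\le0 .
\]
This is a continuous-time form of the monotonicity of the nonlinear power method \citep{Boyd74}. For $t>0$ the state is strictly positive, so $dV/dt=0$ only if $G*u^2$ is a multiple of $u$. By Corollary~\ref{cor}, $u$ is then a multiple of a translate of $\Phi$. The landscape $V$ thus has exactly one canyon, and no trajectory comes to rest outside it.

\section{Discussion and Conclusions}

We have shown that bell-shaped excitation and a bound on the total firing are enough, under (H2), to make a network on $\R^d$ select one position, hold it, and surrender it to a slow stimulus in a bounded region. This proves, for this class of networks, the expectation of Fung et al.\ that tracking does not depend on the mechanism of inhibition or on the particular bell shape of the stimulus. For their own model, the Gaussian states and the rest state exhaust the long-time behaviour.

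Hypotheses of this kind are needed. Without (H3), the constant $u=1$ is a stationary state for $f=u^2$. If the inhibition depends on distance, two-bump states can exist \citep{Laing03}. If it is local and slow, as in adaptation, the bump can travel by itself \citep{Li24}. On a ring, a state that is invariant under a half turn stays so, and a statement about all initial states cannot take the present form.

Our results concern the noiseless dynamics, and they do not cover Heaviside firing rates. They give no bound on the time needed to reach a single bump, which can be very long when bumps start far apart. Within the class (H1)--(H3), the storage of several separate items is a transient, and finding its lifetime for general kernels is a natural next problem.

\section*{Appendix A: Chords and Their Slopes}

\subsection*{A.1 Basic Bounds}

By (\ref{eq:y}) and (H3), there is $M\ge1$, depending only on $J,I,Q,\alpha_1$, such that
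\begin{equation}\label{eq:M}
y\ge0,\qquad \|y(t)\|_1\le M,\qquad \|\nabla^jy(t)\|_\infty\le M\quad(0\le j\le3).
\end{equation}
Hence $y(t)\in C_0^2$, and $t\mapsto y(t)$ is Lipschitz with values in $C_0^2$. The rate $r$ is bounded and continuous in $t$. By dominated convergence, $y$ and $\nabla y$ are therefore $C^1$ in $(x,t)$. We have $y(0)=0$ and
\begin{equation}\label{eq:yeq}
\partial_ty=-y+J*f(t,y)+\alpha I(\cdot-\zeta)+F,\qquad \|F\|_\infty+\|\nabla F\|_\infty\le C_0e^{-t},
\end{equation}
where $F=J*[f(t,u)-f(t,y)]$. The constant $C_0$ depends on $u_0$, and is zero if $u_0=0$. Throughout, $L\ge1$ is a Lipschitz constant of $f(t,\cdot)$ on $[0,M]$, and $\gamma=(1-\ell)/4$. The letter $e$ denotes a unit vector whenever it is not the base of an exponential.

\begin{lemma}\label{lem:tail}
For every $\eta>0$ there are $\eps(\eta),R(\eta)>0$, depending only on $\eta,M,d$, with the following property. If $\varphi$ satisfies the bounds (\ref{eq:M}) and $\partial_e\varphi\le\eps(\eta)$ on $\{x\cdot e\ge\lambda\}$, then
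\[
\varphi+|\nabla\varphi|+|\nabla^2\varphi|\le\eta\quad\text{on }\{x\cdot e\ge\lambda+R(\eta)\}.
\]
\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $\eps=1/n$ and $R=n$, rotate them to a common $e$, and translate the offending points to the origin. A subsequence converges in $C^2_{\rm loc}$ to a nonzero integrable function with $\partial_e\varphi\le0$ on all of $\R^d$. This is impossible, since a monotone integrable function on a line is zero.
\end{proof}

\subsection*{A.2 The Evolution of a Slope}

Fix $e$. The \emph{chord} $(x,s)$, $s\ge0$, is the segment from $x-se$ to $x+se$. The slope of $\varphi$ along it is
\[
\Theta_\varphi(x,s)=\frac{\varphi(x+se)-\varphi(x-se)}{2s},\qquad \Theta_\varphi(x,0)=\partial_e\varphi(x).
\]
Its derivative with respect to the midpoint is $\partial_e\Theta_\varphi=\Theta_{\partial_e\varphi}$. For $\varphi\in C_0^2$, both functions are continuous and tend to zero as $|x|+s\to\infty$, uniformly in $e$. Put
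\[
S_e(\varphi,\lambda)=\sup\{\Theta_\varphi(x,s):\ x\cdot e\ge\lambda,\ s>0\}.
\]
For $\varphi\in C_0^2$ this is nonnegative and nonincreasing in $\lambda$, and it tends to zero as $\lambda\to\infty$. When it is positive, it is attained at a chord with $s\ge0$. Also,
\begin{equation}\label{eq:Slip}
|S_e(\varphi,\lambda)-S_e(\tilde\varphi,\tilde\lambda)|\le\|\nabla(\varphi-\tilde\varphi)\|_\infty+\|\nabla^2\varphi\|_\infty|\lambda-\tilde\lambda| .
\end{equation}
The identity $|x+se|^2-|x-se|^2=4s\,x\cdot e$ gives $\Asym(\varphi,z)=\sup_eS_e(\varphi,z\cdot e)$. With the mean value theorem, it also gives
\begin{equation}\label{eq:bell}
\Theta_I(x,s)=2(x\cdot e)\,g_I'(\omega)\quad\text{for some $\omega$ between $|x-se|^2$ and $|x+se|^2$},
\end{equation}
and likewise for $J$.

Given a chord $(x,s)$, let $\Pi$ be the plane through $x$ orthogonal to $e$. Let $\Sigma=\{\xi:\xi\cdot e>x\cdot e\}$, and let $\xi^*$ be the mirror image of $\xi$ in $\Pi$. The function $\xi\mapsto\Theta_J(x-\xi,s)$ is odd under this reflection, and positive on $\Sigma$ by (\ref{eq:bell}). Hence, for Lipschitz $\varphi$,
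\begin{equation}\label{eq:avg}
\Theta_{J*\varphi}(x,s)=\int_\Sigma P(\xi)\,\frac{\varphi(\xi)-\varphi(\xi^*)}{|\xi-\xi^*|}\,d\xi,
\qquad P(\xi)=|\xi-\xi^*|\,\Theta_J(x-\xi,s)>0 .
\end{equation}
For $\varphi(\xi)=\xi\cdot e$ we have $J*\varphi=\varphi$, so $\int_\Sigma P=1$. Thus convolution averages the slopes of the chords centred on $\Pi$.

The weight $P$ is concentrated near the forward end of the chord. Indeed, let $w=x+se-\xi$. Then $|\xi-\xi^*|\le2(s+|w|)$, and so
\[
P\le(1+|w|)J(w)\quad(s\ge1),\qquad
P\le2(1+|w|)\int_0^1|\nabla J(w-2\sigma se)|\,d\sigma\quad(s\le1).
\]
By (H1) there is a radius $R_*$, independent of $e$ and of the chord, such that $\int_{|w|>R_*}P\le\gamma/L$. We call the chord \emph{quiet} at time $t$ if $y(t)\le\delta$ on the ball of radius $R_*$ about $x+se$.

By (H2), $f(t,y(\xi))-f(t,y(\xi^*))\le L\,(y(\xi)-y(\xi^*))_+$, and $L$ can be replaced by $\ell$ where $y(\xi)\le\delta$. Write $\Theta=\Theta_{y(t)}(x,s)$. Since $\ell+\gamma=1-3\gamma$, Eqs.~(\ref{eq:yeq}) and (\ref{eq:avg}) give
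\begin{equation}\label{eq:slope}
\partial_t\Theta\le-\Theta+\kappa\,S_e(y(t),x\cdot e)+\alpha\,\Theta_I(x-\zeta,s)+C_0e^{-t}.
\end{equation}
This holds with $\kappa=L$ for every chord, and with $\kappa=1-3\gamma$ for a quiet chord. The stimulus term is nonpositive when $x\cdot e\ge\zeta\cdot e$.

\subsection*{A.3 Chords of Zero Slope}

From here to the end of Appendix~C we fix one solution and consider two cases. In the \emph{free case}, $\alpha\equiv0$ and every real $\lambda$ is called \emph{admissible}. In the \emph{driven case}, $\alpha\ge\alpha_0>0$ and $|\zeta|\le D$, and $\lambda$ is called admissible if $\lambda\ge D$.

\begin{lemma}\label{lem:zero}
Let $t_n\to\infty$, and let $x_n\cdot e$ be admissible. Suppose that $S_e(y(t_n-\tau),x_n\cdot e)\to0$ for every $\tau\ge0$, and that $y(x_n+\cdot,t_n)\to\psi\ne0$ in $C^2_{\rm loc}$. Then $\Theta_\psi\le0$ on all chords with $x\cdot e\ge0$. If $\Theta_\psi(x,s)=0$ for one such chord, then:
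\begin{itemize}
\item[(i)] $\partial_e\Theta_\psi(x,s)<0$;
\item[(ii)] $x\cdot e=0$, and $\psi$ is symmetric in the plane $\{\xi\cdot e=0\}$;
\item[(iii)] in the driven case, $x_n$ cannot be a constant sequence with $x_n\cdot e>D$.
\end{itemize}
\end{lemma}

\begin{proof}
Put
\[
\bar r_n=\int_0^{t_n}e^{t-t_n}f(t,y(x_n+\cdot,t))\,dt ,
\]
and let $\nu_n$ be the image of the measure $e^{t-t_n}\alpha(t)\,dt$ on $[0,t_n]$ under $t\mapsto\zeta(t)-x_n$. By (\ref{eq:yeq}),
\[
y(x_n+\cdot,t_n)=J*\bar r_n+I*\nu_n+O(t_ne^{-t_n}).
\]
The supremum, the integral and the Lipschitz constant of $\bar r_n$ are at most $LM$. The mass of $\nu_n$ is at most $\alpha_1$. Along a subsequence, $\bar r_n\to\bar r$ locally uniformly and $\nu_n\to\nu$ vaguely, and
\[
\psi=J*\bar r+I*\nu .
\]
Here $\bar r\ge0$ is Lipschitz and integrable, and $\nu\ge0$ is carried by $\{\xi\cdot e\le0\}$. By dominated convergence,
\[
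S_e(\bar r_n,0)\le L\int_0^{t_n}e^{-\tau}S_e(y(t_n-\tau),x_n\cdot e)\,d\tau\to0 ,
\]
so $S_e(\bar r,0)\le0$. By (\ref{eq:avg}) and (\ref{eq:bell}), both $J*\bar r$ and $I*\nu$ have nonpositive slope on every chord with $x\cdot e\ge0$.

Suppose that $\Theta_\psi(x,s)=0$. Then both slopes vanish. By the same two formulas, $\bar r$ is symmetric in the plane $\Pi$ through $x$, and $\nu$ is carried by $\Pi$. Hence $\psi$ is symmetric in $\Pi$, and
\[
\partial_e\Theta_\psi(x,s)=2\int_\Sigma\Theta_J(x-\xi,s)\,\partial_e\bar r(\xi)\,d\xi
+2\int_\Pi g_I'(|x-\xi|^2+s^2)\,\nu(d\xi).
\]
On $\Sigma$ we have $\partial_e\bar r\le0$. Since $\bar r$ is symmetric and integrable, the first term is negative unless $\bar r=0$. The second is negative unless $\nu=0$. As $\psi\ne0$, (i) follows.

If $x\cdot e>0$, then by (i) a small backward shift of the chord would make its slope positive, which is impossible. This proves (ii). In the situation of (iii), the measures $\nu_n$ live on a fixed compact set disjoint from $\Pi$. Then $\nu$ gives that set a mass of at least $\alpha_0$, a contradiction.
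\end{proof}

\section*{Appendix B: The Receding Plane}

\begin{lemma}\label{lem:slide}
For each $e$ there is $K\ge1$ with the following property. If $\lambda$ is admissible, $0<\eps\le K^{-2}$, and
\[
S_e(y(t_0),\lambda)+C_0e^{-t_0}\le\eps ,
\]
then $S_e(y(t),\lambda+K^2\eps/\gamma)\le K\eps\,e^{-\gamma(t-t_0)}$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
Suppose that the statement fails for every integer $K>1/\gamma$, with $\lambda,\eps,t_0$ depending on $K$. Put
\[
\beta(t)=K\eps\,e^{-\gamma(t-t_0)}\le\frac1K,\qquad
\lambda(t)=\lambda+K\int_{t_0}^t\beta\ \le\ \lambda+\frac{K^2\eps}{\gamma}.
\]
There is a first time $t_1>t_0$ at which $S_e(y(t),\lambda(t))=\beta(t)$. Let $(x,s)$ be a chord at which this value is attained.

\emph{The chord is not quiet.} Since the midpoint may be moved forward, maximality gives $\partial_e\Theta\le0$. The function
\[
t\mapsto\Theta_{y(t)}\big(x+(\lambda(t)-\lambda(t_1))e,\,s\big)-\beta(t)
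\]
is negative on $[t_0,t_1)$ and zero at $t_1$. Hence $\partial_t\Theta+K\beta\,\partial_e\Theta+\gamma\beta\ge0$ at $t_1$. Since $C_0e^{-t}\le\beta/K$, Eq.~(\ref{eq:slope}) gives $\partial_t\Theta\le(\kappa-1+1/K)\beta$. Therefore
\[
0\ge K\,\partial_e\Theta\ge1-\kappa-\gamma-1/K .
\]
For a quiet chord the right-hand side would be $2\gamma-1/K>0$. So the chord is not quiet, and $\kappa=L$ gives
\begin{equation}\label{eq:flat}
-L/K\le\partial_e\Theta\le0 .
\end{equation}

\emph{Its length is bounded.} At time $t_1$ we have $\partial_ey\le1/K$ on $\{\xi\cdot e\ge x\cdot e\}$. For large $K$, Lemma~\ref{lem:tail} shows that the chord would be quiet if $s\ge R(\delta)+R_*$.

\emph{The time $t_1-t_0$ is long.} Let $S(t)=S_e(y(t),\lambda)$, with the plane held fixed. Integrating (\ref{eq:slope}) gives $S(t)\le\eps+L\int_{t_0}^tS$, so $S(t)\le\eps e^{L(t-t_0)}$. As $\beta(t_1)\le S(t_1)$, we get $t_1-t_0\ge(\log K)/(L+\gamma)$.

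Now let $K\to\infty$. Along a subsequence, $s\to s_\infty$ and $y(x+\cdot,t_1)\to\psi$ in $C^2_{\rm loc}$. The limit is nonzero, because the chords are bounded in length and not quiet. For fixed $\tau$ and large $K$ we have $t_1-\tau\ge t_0$ and $x\cdot e\ge\lambda(t_1-\tau)$, so $S_e(y(t_1-\tau),x\cdot e)\le1/K$. Thus Lemma~\ref{lem:zero} applies. But $\Theta_\psi(0,s_\infty)=0$, and $\partial_e\Theta_\psi(0,s_\infty)=0$ by (\ref{eq:flat}). This contradicts part (i) of that lemma.
\end{proof}

\section*{Appendix C: The Centre of the Bump}

\subsection*{C.1 Confinement}

Fix $e$, and take $\eps=K^{-2}$ in Lemma~\ref{lem:slide}. Its hypothesis holds if we choose first $t_0$ and then $\lambda$ large. So there is an admissible $\lambda$ with
\begin{equation}\label{eq:good}
S_e(y(t),\lambda)\to0\qquad(t\to\infty).
\end{equation}
Apply this and Lemma~\ref{lem:tail} to the $2d$ coordinate directions. For each $\eta>0$ we find a cube outside which $y+|\nabla y|+|\nabla^2y|\le\eta$ for all large $t$. On bounded time intervals the same follows from continuity in $C_0^2$. By (\ref{eq:M}) and the Arzel\`a--Ascoli theorem, the orbit is relatively compact in $C_0^2$, in both the free and the driven case.

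\subsection*{C.2 The Critical Plane}

Let $\Lambda=\Lambda(e)$ be the infimum of the admissible $\lambda$ that satisfy (\ref{eq:good}). Let $\psi\ne0$ be a limit state. Then $\Lambda$ is finite, since $\psi$ cannot be nonincreasing in the direction $e$ on all of $\R^d$. By (\ref{eq:Slip}), Eq.~(\ref{eq:good}) holds at $\lambda=\Lambda$. Hence Lemma~\ref{lem:zero} applies with $x_n=\Lambda e$.

\emph{Claim.} In the free case, and in the driven case if $\Lambda>D$, the state $\psi$ has a chord of zero slope with $x\cdot e\ge\Lambda$.

Suppose instead that all these slopes are negative. Given $\eta>0$, we have $|\partial_e\Theta_\psi|\le\eta$ outside a compact set of chords. So, outside a slightly larger compact set, the chords with $x\cdot e\ge\Lambda-\sigma$ have slope at most $\eta\sigma$, for $0<\sigma\le1$. Inside it, their slopes are negative when $\sigma$ is small. Therefore
\[
S_e(\psi,\Lambda-\sigma)=o(\sigma)\qquad(\sigma\downarrow0).
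\]
Put $\eps=\gamma\sigma/(2K^2)$. Choose $\sigma$ so small that $\Lambda-\sigma$ is admissible, $\eps\le K^{-2}$ and $S_e(\psi,\Lambda-\sigma)<\eps$. Take a large time $t_0$ at which $y(t_0)$ is close to $\psi$. Lemma~\ref{lem:slide} then applies with $\lambda=\Lambda-\sigma$, and gives $S_e(y(t),\Lambda-\sigma/2)\to0$. This contradicts the definition of $\Lambda$ and proves the claim.

In the driven case all limit states are nonzero. The claim and Lemma~\ref{lem:zero}(iii) show that $\Lambda(e)=D$ for every $e$. So $\sup_eS_e(\psi,D)=0$ for every limit state, and by compactness
\begin{equation}\label{eq:driven}
\sup_eS_e(y(t),D)\to0 .
\end{equation}

\subsection*{C.3 Proof of Theorem~\ref{th:one}}

Suppose first that $0$ is a limit state. Choose $t_0$ with $\|y(t_0)\|_\infty+C_0e^{-t_0}<\delta$. As long as $y\le\delta$, Eq.~(\ref{eq:yeq}) and Gronwall's inequality give
\[
\|y(t)\|_\infty\le e^{-(1-\ell)(t-t_0)}\|y(t_0)\|_\infty+C_0\int_{t_0}^te^{-(1-\ell)(t-t')}e^{-t'}dt' .
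\]
The right-hand side stays below $\delta$ and tends to zero. This is case (a).

Otherwise every limit state $\psi$ is nonzero. By the claim and Lemma~\ref{lem:zero}(ii), $\psi$ is symmetric in the plane $\{x\cdot e=\Lambda(e)\}$ for every $e$. Let $z$ be the intersection of these planes for the $d$ coordinate vectors. It does not depend on $\psi$, and $\psi(2z-x)=\psi(x)$. Hence $\{x\cdot e=2z\cdot e-\Lambda(e)\}$ is also a plane of symmetry. Two distinct parallel planes of symmetry would make $\psi$ periodic, so $\Lambda(e)=z\cdot e$ for every $e$. Thus $\psi$ is radial about $z$.

Lemma~\ref{lem:zero} with $s=0$ gives $\partial_e\psi<0$ where $(x-z)\cdot e>0$, and $\partial_e^2\psi(z)<0$. So $\psi$ is strictly decreasing, hence positive, and its maximum is nondegenerate. If $y(t_n)\to\psi$ in $C_0^2$, the maximum points of $y(t_n)$ tend to $z$, and $y(t_n)$ is eventually strictly concave on a fixed ball about $z$. The last assertion of the theorem follows by compactness. \qed

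\section*{Appendix D: The Tracking Estimate}

We prove Theorem~\ref{th:track}. Define, in this order,
\begin{gather*}
\eta=\min\{\delta,\gamma,\alpha_0g_I(1)/2\},\qquad R_0=3D+R(\eta),\\
R_1=R_0+R_*+2M/\gamma,\qquad c=2\min_{[0,R_1^2]}|g_I'| .
\end{gather*}
Fix
\[
N>\max\left\{\frac1\gamma,\ \frac{3D}{\eps(\eta)},\ \frac{L+M}{\alpha_0c}\right\},
\]
and assume that $v\le1/N$. None of these constants involves $C_0$.

\subsection*{D.1 The Distortion}

Let $S^*(t,\lambda)=\sup_eS_e(y(t),\zeta(t)\cdot e+\lambda)$. There is a time $t_0$ with
\[
S^*(t_0,2D)+C_0e^{-t_0}/\gamma<2D/N .
\]
If $|\zeta|\le D$ this follows from (\ref{eq:driven}), and if $u_0=0$ we take $t_0=0$. Put
\[
\beta(t)=v+\frac{2D}N\,e^{-(t-t_0)/N}.
\]
For $t\ge t_0$ we have $N\beta\le3D$, $\beta'\ge-\beta/N$ and $C_0e^{-t}\le\gamma\beta$. The plane at $\zeta(t)\cdot e+N\beta(t)$ moves with speed at most $\beta(t)$. We claim that
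\begin{equation}\label{eq:barrier}
S^*(t,N\beta(t))<\beta(t)\qquad(t\ge t_0).
\end{equation}
This holds at $t_0$. Whenever it holds, even with equality, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:outside}
y+|\nabla^2y|\le\eta\qquad\text{for }|x-\zeta(t)|\ge R_0 .
\end{equation}

Suppose that equality occurs for a first time. It is attained by a direction $e$ and a chord $(x,s)$ with $(x-\zeta)\cdot e\ge N\beta$. Move the chord with the plane, as in Appendix~B, and use (\ref{eq:slope}). This gives
\begin{equation}\label{eq:touch}
0\le\big(\kappa-1+\gamma+1/N+|\partial_e\Theta|\big)\beta+\alpha\,\Theta_I(x-\zeta,s).
\end{equation}
There are two possibilities.
\begin{itemize}
\item $|x+se-\zeta|\ge R_1$. The chord is quiet by (\ref{eq:outside}). If $s\ge M/\gamma$, then $|\partial_e\Theta|\le M/s\le\gamma$. If $s<M/\gamma$, the whole chord lies in the region (\ref{eq:outside}), and again $|\partial_e\Theta|\le\gamma$. The right-hand side of (\ref{eq:touch}) is at most $(1/N-\gamma)\beta<0$.
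\item $|x+se-\zeta|<R_1$. The other end of the chord is at least as close to $\zeta$, so (\ref{eq:bell}) gives $\Theta_I(x-\zeta,s)\le-cN\beta$. The right-hand side of (\ref{eq:touch}) is at most $(L+M-\alpha_0cN)\beta<0$.
\end{itemize}
Both are contradictions, so (\ref{eq:barrier}) holds. By (\ref{eq:Slip}),
\[
\Asym(y(t),\zeta(t))=S^*(t,0)\le(1+MN)\beta(t),
\]
which proves (\ref{eq:track}).

\subsection*{D.2 The Lag}

Let $t\ge\max\{t_0,1\}$. Since $v\le1$, Eq.~(\ref{eq:y}) gives $y(\zeta(t),t)\ge\alpha_0(1-e^{-1})g_I(1)>\eta$. By (\ref{eq:outside}), every maximum point $x$ of $y(t)$ lies within $R_0$ of $\zeta(t)$. Suppose that $x\ne\zeta(t)$, and let $e$ point from $\zeta(t)$ to $x$. For $t_0\le t'\le t$,
\begin{align*}
S_e(y(t'),x\cdot e)&\le(1+MN)\beta(t')+Mv(t-t'),\\
\partial_eI(x-\zeta(t'))&\le-c\,|x-\zeta(t)|+\|\nabla^2I\|_\infty v(t-t').
\end{align*}
Integrate (\ref{eq:slope}) for the chord $(x,0)$ from $t_0$ to $t$. As $t\to\infty$, we obtain
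\[
0=\partial_ey(x,t)\le\big[L(1+MN+M)+\alpha_1\|\nabla^2I\|_\infty\big]v-\alpha_0c\,|x-\zeta(t)|+o(1).
\]
This proves (\ref{eq:lag}). \qed

\section*{Appendix E: The Lowering Operator}

We prove Theorem~\ref{th:gauss}. If $u\to0$ there is nothing to show. Otherwise, Theorems~\ref{th:one} and~\ref{th:track} and Appendix~C.1 show that the orbit of $y$ is relatively compact, and that all limit states are positive and radial about one point $z$. With a stimulus, $z=\zeta$. We take $z=0$ and put $y_*=\liminf\|y(t)\|_\infty>0$. Note that $b$ is nonnegative and bounded, by (H2).

Fix $j$, and let $W=A_jy$, $q=by^{p-1}$ and $w(x)=1+|x|$. By (\ref{eq:M}), $|W|/w$ is bounded. From (\ref{eq:yeq}), (\ref{eq:ladder}) and $A_j\Phi=0$,
\begin{align}
\partial_ty&=-y+G*(qy)+\alpha\Phi+O(e^{-t}),\label{eq:E1}\\
\partial_tW&=-W+G*(qW)+O(e^{-t}w).\label{eq:E2}
\end{align}
Choose $c_w\ge1$ with $G*w\le c_ww$. Let $B$ be any closed ball about $0$ so large that, for all $t$,
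\[
q\le\frac1{2c_w}\quad\text{and}\quad y\le y_*\qquad\text{outside }B .
\]
Define
\[
H(t)=\int_0^te^{t'-t}\Big[\alpha(t')+\int_B(qy)(x,t')\,dx\Big]dt' .
\]
Since $G\le1\le\Phi(0)$, Eq.~(\ref{eq:E1}) gives $\|y(t)\|_\infty\le\Phi(0)H(t)+y_*/2+o(1)$. Hence $H_*=\liminf H(t)>0$.

For large $t$, the function $y$ is bounded away from zero on $B$. So
\[
m=\limsup_{t\to\infty}\ \max_B\frac{|W|}y
\]
is finite. Take $m'>m$, and let $Z=m'y\pm W$, with either sign. Then $Z\ge0$ on $B$ for large $t$, and
\begin{equation}\label{eq:Z}
\partial_tZ=-Z+G*(qZ)+m'\alpha\Phi+O(e^{-t}w).
\end{equation}
The function $n(t)=\sup_x Z_-/w$, where $Z_-$ is the negative part, is bounded. For large $t$ we have $G*(qZ)\ge-\frac12n(t)w$. Integrating (\ref{eq:Z}) gives $\limsup n\le\frac12\limsup n$, so $n(t)\to0$.

Next, all limit states are radial, and therefore
\[
\int_BqW=b\int_B\big(x_jy^p+(p'-1)\partial_jy^p\big)\to0 .
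\]
Let $c_B>0$ be a lower bound for $\Phi$ on $B$ and for $G$ on $2B$. Uniformly on $B$,
\[
G*(qZ)+m'\alpha\Phi\ \ge\ c_B\Big[\int_BqZ+m'\alpha\Big]-o(1)\ =\ c_Bm'\Big[\int_Bqy+\alpha\Big]-o(1).
\]
Integrating (\ref{eq:Z}) once more, we find $Z\ge c_Bm'H_*-o(1)$ on $B$, for both signs. Since $y\le M$, this means that
\[
m\le m'\,(1-c_BH_*/M).
\]
Letting $m'\downarrow m$ gives $m=0$.

The ball $B$ can be arbitrarily large, so every limit state satisfies $A_j\psi=0$ on $\R^d$ for all $j$. It is thus a multiple of $\Phi$. By compactness, the theorem holds with $h(t)=y(0,t)/\Phi(0)$. \qed

\section*{Appendix F: Heights, Rates and Thresholds}

We prove Theorem~\ref{th:fww}.

\subsection*{F.1 Convergence}

The right-hand side of (\ref{eq:fww}) is a smooth vector field on $L^2\cap L^\infty$. Its nonlinear term is bounded, because $\|bu^2\|_1\le1/k$. So the solution is global and Theorem~\ref{th:gauss} applies. Take $z=0$ and $h(t)=y(0,t)/\Phi(0)$. The difference $y-h(t)\Phi$ is bounded in $L^1$ and tends to zero uniformly. Hence $u-h(t)\Phi\to0$ in $L^2$ as well. Differentiating (\ref{eq:y}) in $t$ at $x=0$ gives
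\[
h'=-h+\alpha+\frac{h^2}{1+k\|\Phi\|_2^2h^2}+o(1).
\]
The function $h(t)$ is bounded, and (\ref{eq:height}) has finitely many roots. At large times, a level that is not a root can be crossed in only one direction. So $h(t)$ converges, and its limit, now denoted by $h$, is a root. For $\alpha=0$ the roots are $0$ and, if $k\le k_c$, $h_\pm$.

\subsection*{F.2 The Rates}

Let $Tg=2G*(\Phi g)$. This operator is compact on $L^2$, and compact and self-adjoint on the larger space $L^2(\Phi\,dx)$. For a polynomial $P$,
\[
T(P\Phi)(x)=2\Phi(x)\,\pi^{-d/2}\int P(x/2+\xi)\,e^{-|\xi|^2}d\xi .
\]
The functions $P\Phi$ are dense in $L^2(\Phi\,dx)$. Hence the eigenvalues of $T$ are $2^{1-n}$, $n\ge0$, in agreement with \citet{Fung10}. The eigenspace for $n=0$ is spanned by $\Phi$, and that for $n=1$ by the functions $x_j\Phi$. It follows that
\[
X_1=\Big\{g\in L^2:\int g\Phi^2=0\Big\},\qquad
X_2=\Big\{g\in X_1:\int g\,x_j\Phi^2=0\text{ for all }j\Big\}
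\]
are invariant under $T$, with spectral radii $1$ and $1/2$. On each of them we may choose an equivalent norm in which $\|T\|$ is as close to the spectral radius as we wish. We also have $\|G*g^2\|_2\le\|G\|_2\|g\|_2^2$.

For $\alpha>0$, write $u=a(t)\Phi+g$ with $g\in X_1$. Then $g\to0$, and projecting (\ref{eq:fww}) on $X_1$ gives
\[
g'=-g+ba\,Tg+O(\|g\|_2^2).
\]
By (\ref{eq:height}), $ba\to1-\alpha/h$. Gronwall's inequality yields (i).

For $\alpha=0$ and $h>0$, the inverse function theorem lets us write, for large $t$,
\[
u=a(t)\Phi_\xi+g,\qquad \Phi_\xi=\Phi(\cdot-\xi(t)),\qquad g\in X_2 .
\]
Here $(a,\xi,g)$ is $C^1$ in $t$ and tends to $(h,0,0)$, and $ba\to1$. Eq.~(\ref{eq:fww}) becomes
\[
(a'+a-ba^2)\Phi_\xi-a\,\xi'\cdot\nabla\Phi_\xi+g'=-g+Tg+o(\|g\|_2).
\]
Projecting along $X_2$ on the span of $\Phi$ and the $\partial_j\Phi$ gives $|a'+a-ba^2|+|\xi'|=o(\|g\|_2)$. Therefore $g'=-g+Tg+o(\|g\|_2)$, and $\|g\|_2=O(e^{-\mu t})$ for every $\mu\in(0,1/2)$. Integrating $\xi'$ from $t$ to $\infty$ gives the same bound for $\xi$. This proves (ii).

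\subsection*{F.3 The Threshold}

Let $w(s)$, $0\le s<s_*$, be the maximal solution in $L^2\cap L^\infty$ of
\[
\partial_sw=G*w^2,\qquad w(0)=u_0 .
\]
It depends on neither $c$ nor $k$. By uniqueness, the solution of (\ref{eq:fww}) with $\alpha=0$ and initial state $cu_0$ is
\[
u(t)=m\,w(s),\qquad m=ce^{-t},\qquad \frac{ds}{dt}=bm,\quad s(0)=0 .
\]
The value $s_*$ is not reached in finite time, since $w$ would then stay bounded up to $s_*$. If $h>0$, then $w(s(t))$ is unbounded, so $s(t)\to s_*$. In that case $w(s)/\|w(s)\|_2\to\Phi(\cdot-z)/\|\Phi\|_2$ as $s\to s_*$. Thus $z$ is determined by $u_0$.

As a function of $s$, the factor $m$ solves the scalar equation
\[
\frac{dm}{ds}=-1-k\,m^2\|w(s)\|_2^2,\qquad m(0)=c .
\]
Let $c_1<c_2$, and suppose that the limiting height for $c_1$ is positive. Then $m_1>0$ on $[0,s_*)$, and $m_2>m_1$ by comparison. So $m_2$ cannot vanish before $s_*$, and $s(t)\to s_*$ for the second solution too. Since $\|u\|_2=m\|w\|_2$, the limiting heights are ordered.

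Finally, suppose that $k<k_c$ and that both heights equal $h_-$. Then $m_2/m_1\to1$ as $s\to s_*$. On the other hand,
\[
\frac d{ds}\log\frac{m_2}{m_1}=\frac{m_2-m_1}{m_1m_2}\big(1-k\,m_1m_2\|w\|_2^2\big),
\]
and $k\,m_1m_2\|w\|_2^2\to k\|\Phi\|_2^2h_-^2=h_-/h_+<1$. So $\log(m_2/m_1)$ is positive and eventually increasing, and it cannot tend to zero. This proves (iii). \qed

\end{document}
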